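# Identifying Generalized Gamma Convolution Fading from the Packet Service Time: A Müntz-Type Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** At low signal-to-noise ratio (SNR), a block Rayleigh channel serves a packet in a Poisson number of blocks. We ask when a fading law can be recovered from the distribution of this service time $T$ at a single packet size. The true power gain is a generalized gamma convolution without drift, and competing laws need only satisfy a Fourier decay condition. Assume that $\ln(1/\Pr\{T\ge k\})\le k(\ln k)^{O(1)}$. We prove that the law of the service in one block is determined below the packet size if and only if

$$\sum_{k\ge2}\frac{\ln k}{\ln(1/\Pr\{T\ge k\})}=\infty .$$

Necessity holds without the growth assumption. Thus lognormal fading is identifiable, while inverse gamma and inverse Gaussian fading are not. For the same class of gains, and with no growth assumption, the series also decides whether the convolution powers of the density span a dense subspace of $L^1(0,1)$. In contrast, the stationary queue length does not even identify the Rayleigh channel.

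**Keywords:** block fading channel, packet service time, identifiability, lognormal fading, Müntz theorem.

## I. Introduction

The upper layers of a wireless link see the channel through queues, delays and retransmission counts. Much work has gone into deriving these quantities from an assumed fading law. Effective capacity describes their tails [1], and network calculus bounds them over several hops [2]. Dong and Fan [3], [4] obtained explicit distributions for block Rayleigh fading at low SNR. The service in a block is then exponential, so the service time of a packet is Poisson and the queue length has a closed-form generating function.

It is natural to read these results backwards: *do the packet-level distributions determine the channel?* For the queue length, a short argument shows that they do not. The service time is more delicate. If $F$ is the law of the block service, measured in packets, then $\Pr\{T\ge k\}=F^{*k}(1)$. A function must therefore be recovered from one value of each of its convolution powers.

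Related uniqueness theorems use much more information. Characterizations of the Poisson process such as [5] impose a condition at every time. Kwaśnicki [6], proving a conjecture of Chaumont and Doney [7], recovers a non-degenerate random walk from its convolution powers on a whole half-line. The linearization of our problem asks which functions generate the convolution algebra $L^1(0,1)$, a question studied by Ginsberg and Newman [8]. For gamma densities and for the $1/2$-stable density, it reduces to Müntz's theorem [9] with exponents of order $k$ and $k^2$, and the two answers are opposite. To our knowledge, the threshold between them has not been located, for either the linear or the nonlinear problem.

In this paper we locate it for generalized gamma convolutions $G$ without drift. Let $d(x)=\ln G(x)/\ln x$ be the diversity order at outage level $x$. The deciding quantity is $\int_0 dx/(x\,d(x))$. If it is finite, smooth perturbations of $G$ leave the service time distribution unchanged. If it is infinite and $d(x)$ is bounded by a power of $|\ln x|$, then $G$ is determined below the packet size among all laws satisfying the decay condition (3). Lognormal fading, whose diversity order is unbounded, lies just on the identifiable side.

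The uniqueness proof compares Laplace transforms. Its first step is a contour shift of the kind used for renewal theorems with exponential remainder [10]. Deducing local equality from exponentially close transforms is familiar from inverse spectral theory [11]. When the diversity order is unbounded, however, this step gives only a subexponential estimate. We close the gap by using all complex roots of the renewal equation together with a maximum principle for a Green potential.

Section II sets up the model. Section III treats the queue length, and Section IV proves the criterion for the service time. Section V applies it to common fading laws, and Section VI concludes.

## II. System Model and Problem Formulation

### A. The Block Fading Channel Model

The power gain is constant within a block and i.i.d. across blocks. As in [3], we use the low SNR model, in which the service of a block is proportional to its power gain. One packet arrives per block at an infinite FIFO buffer, and the packet size is the unit of data. Let $X_n$ be the service of block $n$ and $S_k=X_1+\dots+X_k$.

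We identify a law $F$ on $[0,\infty)$ with its distribution function and write $\hat F(s)=\int e^{-sx}F(dx)$. Throughout, $s=\sigma+i\tau$ and $\mathbb H=\{\sigma>0\}$. The letters $c,C$ denote positive constants that may depend on the laws involved.

The true law $G$ of $X_n$ belongs to the class $\mathcal G$ of generalized gamma convolutions without drift:

$$\hat G(s)=e^{-\Phi(s)},\qquad \Phi(s)=\int_0^\infty\ln(1+s/t)\,U(dt), \tag{1}$$

where $U\ne0$ is a positive measure with $\Phi(1)<\infty$. This class contains the gamma laws, which describe Rayleigh and Nakagami fading, and the lognormal, inverse gamma and inverse Gaussian laws [12], [13]. It is closed under independent sums and products [14]. Its members have unimodal densities with support $[0,\infty)$ [13], so these densities are bounded below on compact subsets of $(0,\infty)$. We put

$$m(r)=r\Phi'(r)=\int_0^\infty\frac{r}{r+t}\,U(dt).$$

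### B. The Identification Problem

A packet that finds the buffer empty has service time $T=\max\{k\ge0:S_k\le1\}$. This is the variable shown to be Poisson in [3]. When the block service has law $F$, its tail is

$$a_k(F)=\Pr\{T\ge k\}=F^{*k}(1).$$

Considering the event that every $X_n\le1/k$, and using Chernoff's bound, gives

$$F(1/k)^k\le a_k(F)\le e^k\hat F(k)^k. \tag{2}$$

We call $F$ *admissible* if, for some $C,\alpha>0$,

$$|\hat F(s)|\le C\hat F(\sigma)\,(\sigma/|s|)^{\alpha}\qquad(\sigma\ge1). \tag{3}$$

For example, suppose that $F(x)>0$ for all $x>0$, and that $F$ has a density $f$ of bounded variation which is monotone near zero. Then $|s\hat F(s)|\le\int e^{-\sigma x}|df(x)|\le C\sigma\hat F(\sigma)$, so $F$ is admissible.

The numbers $a_k(F)$ depend only on the restriction of $F$ to $[0,1]$. We therefore call $G$ *identifiable* if every admissible $F$ with $a_k(F)=a_k(G)$ for all $k$ agrees with $G$ on $[0,1]$.

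**Lemma 1.** Every $G\in\mathcal G$ is admissible. The function $m$ increases, and $\Phi'(r)=m(r)/r$ decreases to zero. On $\mathbb H$, the map $\Phi$ is injective and

$$\frac{\Phi'(|s|)}{\sqrt2}\le|\Phi'(s)|\le\sqrt2\,\Phi'(|s|),\qquad |\Phi''(s)|\le\frac{2|\Phi'(s)|}{|s|}. \tag{4}$$

*Proof.* We have $\Phi'(s)=\int(s+t)^{-1}U(dt)$. This gives the monotonicity statements. It also gives $\operatorname{Re}\Phi'>0$, which implies injectivity on the convex set $\mathbb H$.

For fixed $s$, the numbers $(s+t)^{-1}$ lie in one quadrant. Hence $|\Phi'(s)|\le\int|s+t|^{-1}U(dt)\le\sqrt2|\Phi'(s)|$. Now (4) follows from $|s+t|\ge|s|$ and $(|s|+t)/\sqrt2\le|s+t|\le|s|+t$.

Finally, choose $t_0$ with $\alpha=U((0,t_0])>0$. The ratio $|s+t|/(\sigma+t)$ is always at least $1$. It is at least $|s|/((1+t_0)\sigma)$ when $t\le t_0$ and $\sigma\ge1$. With (1), this proves (3). ∎

## III. Queue Length Distribution

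The backlog after block $n$ satisfies $Q_n=(Q_{n-1}+1-X_n)^+$. The packet offered in block $n$ has left by the end of block $n+k$ exactly when $Q_{n+k}\le k$. Thus the stationary backlog determines both the queue length distribution and the distribution of the delay in whole blocks. The next theorem varies one factor of the classical Wiener–Hopf factorization [15] while keeping the other fixed.

**Theorem 1.** Let $0<\theta<1$, and let $Y>0$ have finite mean and a nonincreasing density $f_Y$ on $(0,\infty)$. Then

$$f(x)=\theta\,\mathbf 1_{(0,1)}(x)+f_Y(x-1)-\theta\Pr\{x-1<Y\le x\}$$

is a probability density with mean $1+(1-\theta)\mathsf E[Y]$. Block service with density $f$ gives the same stationary backlog as the Rayleigh channel with density $\theta e^{-\theta x}$.

*Proof.* We have $f(x)=\theta\Pr\{Y>x\}$ on $(0,1)$ and $f(x)\ge(1-\theta)f_Y(x-1)$ for $x>1$. So $f\ge0$.

Let $\xi$ be uniform on $(0,1)$, and put $u=\mathsf E[e^{it\xi}]$ and $v=\mathsf E[e^{-itY}]$. Then $\int e^{it(1-x)}f(x)dx=\theta u+v(1-\theta u)$, which gives the total mass and the mean.

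Let $Q$ be the geometric sum of uniform variables with characteristic function $q=(1-\theta)/(1-\theta u)$. The characteristic function of $Q+1-X$ is $\theta uq+(1-\theta)v$. That of its positive part is therefore $\theta uq+1-\theta=q$. So the law of $Q$ is stationary, and it is the only stationary law because $\mathsf E[X]>1$. It does not depend on $Y$, and $f_Y(y)=\theta e^{-\theta y}$ gives $f(x)=\theta e^{-\theta x}$. ∎

The queue length distribution thus does not even reveal the ergodic capacity.

## IV. Packet Service Time

For $G\in\mathcal G$, define

$$\Sigma(G)=\sum_{k\ge2}\frac{\ln k}{\ln(1/a_k(G))}.$$

The *growth condition* is that, for some $p>0$ and all large $k$,

$$\ln(1/a_k(G))\le k(\ln k)^p. \tag{5}$$

By (2), it holds if $G(x)\ge\exp(-|\ln x|^p)$ near zero.

**Theorem 2.** A law $G\in\mathcal G$ satisfying (5) is identifiable if and only if $\Sigma(G)=\infty$. No $G\in\mathcal G$ with $\Sigma(G)<\infty$ is identifiable, whether or not (5) holds.

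The two directions are Theorems 3 and 4 below.

### A. Equivalent Forms of the Criterion

**Lemma 2.** For $G\in\mathcal G$, the following are finite or infinite together:

$$\Sigma(G),\qquad\int_0^{1/2}\frac{dx}{x\,d(x)},\qquad\int_1^\infty\frac{dr}{r\,m(r)}.$$

*Proof.* Put $L(r)=-\ln G(1/r)$. From (2) and $\hat G(r^2)\le G(1/r)+e^{-r}$, we obtain for large $k$ and $r$

$$\frac1{L(k)}\le\frac{k}{\ln(1/a_k(G))}\le\frac2{\Phi(k)},\qquad\frac1{\Phi(r^2)}\le\frac2{L(r)}+\frac2r. \tag{6}$$

Hence $\Sigma(G)$, $\int^\infty\frac{\ln r}{rL(r)}dr$ and $\int^\infty\frac{\ln r}{r\Phi(r)}dr$ converge together. The substitution $x=1/r$ turns the first of these integrals into the one involving $d(x)$. Since $m$ increases, $\frac12m(\sqrt r)\ln r\le\Phi(r)\le Cm(r)\ln r$ for $r\ge e$. This gives the remaining equivalence. ∎

### B. The Divergent Case

We need four lemmas. Let $\kappa(s,t)=\ln|(s+t)/(s-t)|$. For a positive measure $\nu$ with bounded density and compact support in $(0,\infty)$, put

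$$V_\nu(s)=\int\kappa(s,t)\,\nu(dt).$$

This function is continuous on $\mathbb H$ and harmonic off $\operatorname{supp}\nu$. It tends to zero at the imaginary axis and at infinity.

**Lemma 3.** Let $\Lambda$ be analytic on $\mathbb H$ with $|\Lambda|\le1$.

(a) If $\ln|\Lambda|+V_\nu$ is positive somewhere, it attains its maximum over $\mathbb H$ on $\operatorname{supp}\nu$.

(b) If $|\Lambda|\le e^{-A}$ on $[R,2R]$, where $A>0$, then $|\Lambda(s)|\le e^{-cA\sigma/R}$ for $|s|\le R$, with an absolute constant $c$.

*Proof.* The function in (a) is upper semicontinuous and is subharmonic off $\operatorname{supp}\nu$. Its upper limits at the boundary and at infinity are nonpositive. The maximum principle gives (a).

For (b), take $\nu=c_0A\,dt/R$ on $[R,2R]$, with an absolute $c_0$ so small that $V_\nu\le A$. By (a), $\ln|\Lambda|\le-V_\nu$ everywhere. For $|s|\le R\le t\le2R$, we have $\kappa(s,t)\ge2\sigma t/|s+t|^2\ge\sigma/(4R)$. ∎

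For the rest of this subsection, $G\in\mathcal G$, $F$ is admissible, and $a_k(F)=a_k(G)$ for all large $k$. Put $\Delta=\hat F-\hat G$ and $B_F(z)=\sum_{k\ge1}a_k(F)z^k/k$. Then $B_F-B_G$ is a polynomial. Admissible laws have no atoms, and Laplace inversion gives

$$B_F(z)=-\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}\ln\bigl(1-z\hat F(s)\bigr)\frac{e^s}{s}\,ds \tag{7}$$

whenever $\sigma\ge1$ and $|z|\hat F(\sigma)<1$. By (3), the integral converges absolutely, and the horizontal segments vanish in the contour shifts below.

**Lemma 4.** If (5) holds, or if $F=G$ near zero, then for some $\varepsilon>0$ and all large $\sigma$,

$$\sup_\tau|\Delta(\sigma+i\tau)|\le\exp(-\sigma^\varepsilon). \tag{8}$$

*Proof.* The second case is immediate, so assume (5). Let $r$ be large, $\ell=(\ln r)^{p+1}$, $\Phi_F=-\ln\hat F$ and $z=1/\hat F(r)$. By (2), $\Phi_F(r)\le\ell$.

*Step 1: a zero-free strip.* Let $Y$ have the law of $rx/\ell$ under the probability measure $ze^{-rx}F(dx)$, and put

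$$\varphi(w)=\mathsf E[e^{-wY}]=z\hat F(r+rw/\ell).$$

Since $\mathsf E[e^{\ell Y}]=z\le e^\ell$, Jensen's inequality gives $\mathsf E[e^Y]\le e$. Hence $|\varphi'|,|\varphi''|\le C$ for $\operatorname{Re}w\ge-1/2$.

By (3), $|\varphi(it)|\le1/2$ for $|t|\ge C\ell$. As $|1-\varphi(it)|\le|t|\mathsf E[Y]$, this forces $\mathsf E[Y]\ge c/\ell$. Taylor's formula then gives

$$|1-\varphi(w)|\ge c|w|/\ell\qquad(|w|\le c_1/\ell)$$

for some $c_1>0$. The elementary inequality $1-|\varphi(int)|^2\le n^2(1-|\varphi(it)|^2)$, with $n=\lceil C\ell/|t|\rceil$, gives

$$1-|\varphi(it)|\ge c\ell^{-4}\qquad(|t|\ge c_1/(2\ell)).$$

Also $|\varphi|<1$ for $\operatorname{Re}w>0$. Therefore $w=0$ is the only zero of $1-\varphi$ in $\operatorname{Re}w\ge-\ell^{-5}$, and $|1-\varphi|\ge c\ell^{-6}$ on the boundary line.

*Step 2: the real axis.* Differentiate (7) in $z$ and move the line to $\sigma_1=r-r\ell^{-6}$. We cross one simple pole, at $s=r$. Using (3) and $z\hat F(\sigma_1)\le e$, we get

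$$zB_F'(z)=\frac{e^r}{r\Phi_F'(r)}+O(\ell^6e^{\sigma_1}).$$

Concavity gives $\Phi_F'(r)\le\ell/r$. Thus the derivative of $B_F(1/\hat F(r))$ with respect to $r$ is $e^r/r+O(e^{\sigma_1})$, and

$$B_F\bigl(1/\hat F(r)\bigr)=\bigl(1+O(re^{-r/\ell^6})\bigr)\int_1^r\frac{e^t}{t}\,dt. \tag{9}$$

The same formula holds for $G$. Moreover, replacing $B_F$ by $B_G$ in (9) costs only $O(e^{C\ell})$. Since $B_G(z)/z$ increases,

$$\left|\ln\frac{\hat G(r)}{\hat F(r)}\right|\le\left|\ln\frac{B_G(1/\hat F(r))}{B_G(1/\hat G(r))}\right|=O(re^{-r/\ell^6}).$$

So $|\Delta(r)|\le\exp(-r/(\ln r)^q)$ for large $r$, where $q=7(p+1)$.

*Step 3: the half-plane.* Lemma 3(b), with $\Lambda=\Delta/2$ and $R=|s|$, gives $|\Delta(s)|\le2\exp(-c\sigma/(\ln|s|)^q)$ for large $|s|$. If $\ln|s|\le\sigma^{1/(2q)}$, this is at most $2e^{-c\sqrt\sigma}$. Otherwise (3) gives $|\Delta(s)|\le C\sigma^\alpha\exp(-\alpha\sigma^{1/(2q)})$. Hence (8) holds with $\varepsilon=1/(3q)$. ∎

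Call $r\ge e$ *good* if

$$rm'(r)\le m(r)/2\quad\text{and}\quad m(r)\le\ln^2r.$$

Let $\mathcal Z_r=\{\zeta\in\mathbb H:\hat G(\zeta)=\hat G(r)\}$.

**Lemma 5.** Let $r$ be good and $m=m(r)$. Then $\mathcal Z_r\setminus\{r\}$ has at most $6m$ points. Each of them, written as $\zeta=r-\delta+i\tau$, satisfies

$$r\le|\zeta|\le8r,\qquad\frac r{m^2}\le\frac{|\tau|}m\le\frac{\tau^2}r\le56\,\delta. \tag{10}$$

If $\sigma\ge1$ and $\operatorname{dist}(s,\mathcal Z_r)\ge1$, then

$$|1-\hat G(s)/\hat G(r)|\ge c/r. \tag{11}$$

*Proof.* Put $x=r/(r+t)$ and $M=\int x^2U(dt)$. Since $\int x(1-x)U(dt)=rm'(r)$ and $r$ is good, we have $M\ge m/2\ge\int x(1-x)U(dt)$.

Take $s\in\mathbb H$ with $|s|\ge r$. Put $\delta=(r-\sigma)^+$, $v=|s|^2/r^2-1$ and $y=(2\delta/r)x(1-x)\le1/2$. Then

$$\frac{|s+t|^2}{(r+t)^2}\ge1-y+vx^2\ge(1-y)(1+vx^2)\ge e^{-2y}(1+v)^{x^2}.$$

Taking logarithms and integrating gives

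$$\operatorname{Re}\Phi(s)-\Phi(r)\ge M\bigl(\ln(|s|/r)-2\delta/r\bigr). \tag{12}$$

Now let $\zeta\in\mathcal Z_r\setminus\{r\}$. Since $\Phi(\operatorname{Re}\zeta)\le\operatorname{Re}\Phi(\zeta)=\Phi(r)\le\Phi(|\zeta|)$, we have $\operatorname{Re}\zeta\le r\le|\zeta|$. By (12), $|\zeta|\le re^{2\delta/r}\le8r$. Consequently

$$\tau^2\le r^2(e^{4\delta/r}-1)+2r\delta\le56\,r\delta.$$

By injectivity, $\Phi(\zeta)=\Phi(r)+2\pi ij$ with an integer $j\ne0$, and different roots have different $j$. Further,

$$2\pi|j|\le\frac\pi2\int\frac{|\tau|}{|\zeta+t|}\,U(dt)\le\frac{\pi|\tau|m}{\sqrt2\,r}.$$

Thus $|\tau|\ge r/m$ and $|j|\le3m$. This proves (10) and the count.

For $|s|\ge e^3r$, (11) follows from (12), because $M\ge m(1)/2$. For $|s|\le e^3r$, apply Koebe's quarter theorem to $\Phi$ on the unit disc about $s$. It shows that $\Phi(s)$ is at distance at least $|\Phi'(s)|/4\ge c/r$ from $\Phi(r)+2\pi i\mathbb Z$. This gives (11). ∎

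**Lemma 6.** If (8) holds, then for all large good $r$,

$$|\Delta(r)|e^r\le2\sum_{\zeta\in\mathcal Z_r\setminus\{r\}}|\Delta(\zeta)|e^{\operatorname{Re}\zeta}+e^{3\sqrt r}. \tag{13}$$

*Proof.* Put $z=1/\hat G(r)$. Since $r$ is good, $z\le\exp(C\ln^3r)$. By (8) and Cauchy's estimate, $z\Delta$ and $z\Delta'$ are $O(r^{-N})$ on $\sigma\ge\sqrt r$, for every $N$.

There are at most $1+6\ln^2r$ roots. So we can choose $\sigma_0\in[\sqrt r,2\sqrt r]$ at distance more than $1$ from all their real parts. Within distance $2$ of a root $\zeta$ with $\operatorname{Re}\zeta>\sigma_0$, (4) gives, uniformly as $r\to\infty$,

$$\Phi(s)-\Phi(\zeta)=o(1),\qquad\Phi'(s)=(1+o(1))\Phi'(\zeta). \tag{14}$$

In particular, the closed unit discs about these roots are disjoint. On the rest of $\{\sigma\ge\sigma_0\}$ and on the circles, (11) gives $|z\Delta/(1-z\hat G)|\le1/2$. Hence

$$\ln\frac{1-z\hat F}{1-z\hat G}=\ln\Bigl(1-\frac{z\Delta}{1-z\hat G}\Bigr)$$

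is analytic there and is $O(rz|\Delta|)$. By Rouché's theorem, $1-z\hat F$ has exactly one zero $\zeta'$ in the disc about $\zeta$.

Subtract (7) for $G$ from (7) for $F$, and move the line to $\sigma_0$. By (3), the new line contributes $O(rze^{2\sqrt r})$. Integration by parts shows that the circle about $\zeta$ contributes $\int_\zeta^{\zeta'}e^s\,ds/s$. Since $B_F-B_G$ is a polynomial,

$$\sum_{\operatorname{Re}\zeta>\sigma_0}\int_\zeta^{\zeta'}\frac{e^s}s\,ds=O(rze^{2\sqrt r}). \tag{15}$$

On each disc, (14) and $|\Phi'(\zeta)|\ge c/r$ give $z\hat F'=-(1+o(1))\Phi'(\zeta)$. Therefore

$$z\Delta(\zeta)=z\bigl(\hat F(\zeta)-\hat F(\zeta')\bigr)=(1+o(1))\Phi'(\zeta)(\zeta'-\zeta).$$

It follows that $\zeta'-\zeta=o(1)$, and that the term for $\zeta$ in (15) equals

$$(1+o(1))\frac{z\Delta(\zeta)e^\zeta}{\zeta\Phi'(\zeta)}.$$

Isolate the term $\zeta=r$ and use $|\zeta\Phi'(\zeta)|\ge m(r)/\sqrt2$ for the others. This yields (13). ∎

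**Theorem 3.** Let $G\in\mathcal G$ have $\Sigma(G)=\infty$, and let $F$ be admissible with $a_k(F)=a_k(G)$ for all large $k$. If (5) holds, or if $F=G$ near zero, then $F=G$ on $[0,1]$.

*Proof.* Suppose that the support of the signed measure $F-G$ has left endpoint $a<1$. Put $b=1-a$ and $\Lambda(s)=e^{as}\Delta(s)/2$, so that $|\Lambda|\le1$ on $\mathbb H$. By Lemmas 4 and 6, for large good $r$,

$$|\Lambda(r)|\le2\sum_{\zeta\in\mathcal Z_r\setminus\{r\}}|\Lambda(\zeta)|e^{-b(r-\operatorname{Re}\zeta)}+e^{3\sqrt r-br}. \tag{16}$$

*Step 1: the potential.* Let $\mathcal R$ be the closed set of good points. Then

$$\int_{[e,\infty)\setminus\mathcal R}\frac{dr}{rm(r)}\le\int_e^\infty\frac{2m'(r)}{m(r)^2}\,dr+\int_e^\infty\frac{dr}{r\ln^2r}<\infty.$$

By Lemma 2, the integral over $\mathcal R$ diverges. For each large $R$ we can thus choose $R'$ so that

$$\nu(dt)=\mathbf 1_{\mathcal R\cap[R,R']}(t)\,\frac{dt}{m(t)}\qquad\text{satisfies}\qquad\int\frac{\nu(dt)}t=1.$$

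Write $V=V_\nu$.

*Step 2: estimates for the potential.* We claim that, with $C_0$ independent of $R$,

$$V(r)\le C_0r,\qquad V(r)-V(\zeta)\le C_0\delta \tag{17}$$

for $r\in\operatorname{supp}\nu$ and $\zeta=r-\delta+i\tau\in\mathcal Z_r\setminus\{r\}$.

Write $m=m(r)$ and $\nu=\nu_1+\nu_2$, where $\nu_1$ is the part on $[r/2,20r]$. Its density is at most $1/m(r/2)\le2/m\le2/m(1)$. For $t\in\operatorname{supp}\nu_2$ and $r\le|s|\le9r$, we have $|s-t|\ge\max(r,t)/2$.

By scaling, $\nu_1$ contributes at most $Cr$ to $V(r)$. On the support of $\nu_2$ we have $\kappa(r,t)\le4r/t$, so $\nu_2$ contributes at most $4r$. This proves the first bound.

For the second, move from $r$ to $r+i\tau$ and then to $\zeta$. By (10), this path lies in $r\le|s|\le9r$. The vertical part gives

$$V(r)-V(r+i\tau)\le\frac12\int\ln\Bigl(1+\frac{\tau^2}{(r-t)^2}\Bigr)\nu(dt)\le\frac{2\pi|\tau|}m+\frac{2\tau^2}r,$$

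where the two terms come from $\nu_1$ and $\nu_2$. By (10), their sum is at most $C\delta$. The horizontal part has length $\delta$, and on it $|s-t|\ge|\tau|\ge r/m$. There

$$|\nabla V(s)|\le\int\frac{2\,\nu(dt)}{|s-t|}\le\frac{2m}r\cdot\frac{40r}m+4=84.$$

This proves (17).

*Step 3: the maximum principle.* Let $\beta=b/(2C_0)$, and suppose that $\ln|\Lambda|+\beta V$ is positive somewhere. By Lemma 3(a), its maximum is attained at some $r\in\operatorname{supp}\nu$. This $r$ is good and at least $R$. By (17),

$$|\Lambda(r)|\ge e^{-br/2},\qquad|\Lambda(\zeta)|\le|\Lambda(r)|\,e^{b\delta/2}.$$

Divide (16) by $|\Lambda(r)|$ and apply Lemma 5 to obtain

$$1\le12m\exp\Bigl(-\frac{br}{112\,m^2}\Bigr)+e^{3\sqrt r-br/2}.$$

Since $m\le\ln^2r$, this is false for large $R$.

Hence $\ln|\Lambda|\le-\beta V$. For $t\ge R$ we have $\kappa(R,t)\ge2R/t$, so $|\Lambda(R)|\le e^{-2\beta R}$ for every large $R$. Lemma 3(b) now gives $|\Lambda(s)|\le e^{-c\sigma}$ throughout $\mathbb H$. By the Paley–Wiener theorem, $F-G$ vanishes on $[0,a+c)$, contrary to the choice of $a$. Thus $F=G$ on $[0,1)$, and also at $1$ by continuity. ∎

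### C. The Convergent Case

A perturbation supported beyond half a packet acts linearly on the service time distribution.

**Lemma 7.** Let $G\in\mathcal G$, and let $H$ be a real $C^2$ function with compact support in $(1/2,\infty)$. Suppose that $\int H(1-y)\,G^{*k}(dy)=0$ for all $k\ge0$. Then for small $|\eta|$, $G+\eta H$ is an admissible distribution function with the same $a_k$ as $G$.

*Proof.* The density of $G$ is bounded below on the support of $H$, so $G+\eta H$ is a distribution function. The Laplace transform of $dH$ is $O(e^{-\sigma/2}/|s|)=O(\hat G(\sigma)/|s|)$, which gives (3). In the expansion of $(dG+\eta\,dH)^{*k}$, the terms with two or more factors $dH$ put no mass on $[0,1]$. The linear term gives $[0,1]$ mass zero by hypothesis. ∎

**Theorem 4.** Let $G\in\mathcal G$ have $\Sigma(G)<\infty$, and let $0<\varepsilon<1/4$. There is a smooth real function $H$, supported in $[1-2\varepsilon,1+2\varepsilon]$ and not identically zero on $[0,1]$, with the following property. For all small $|\eta|$, $G+\eta H$ is admissible and has the same service time distribution as $G$.

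*Proof.* By Lemma 2, $\int_1^\infty dt/(tm(t))<\infty$, so $m(r)\to\infty$. Put $\omega(r)=r/m(r)=1/\Phi'(r)$. This function increases to infinity, and $\omega(r)/r$ decreases to zero. It is therefore subadditive, and it is Lipschitz on $[1,\infty)$.

*Step 1: two points with the same transform.* Choose $K\ge2$ with $m(K)\ge100$. Let

$$\Omega=\{s:\sigma\ge K+100\,\omega(1+|\tau|)\},$$

and let $\Gamma$ be its boundary, oriented upwards. On $\Omega$ we have $\omega(|s|)\le\omega(\sigma)+\omega(1+|\tau|)\le\sigma/50$.

By Koebe's theorem and (4), the image under $\Phi$ of the disc of radius $20\omega(|s|)$ about $s$ contains the disc of radius $5/\sqrt2>\pi$ about $\Phi(s)$. Hence the maps

$$\psi_\pm(s)=\Phi^{-1}(\Phi(s)\pm\pi i)$$

are analytic near $\Omega$, and on $\Omega$ they satisfy

$$|\psi_\pm(s)-s|\le20\,\omega(|s|),\qquad\operatorname{Re}\psi_\pm(s)\ge\sigma/2,\qquad\hat G(\psi_+(s))=\hat G(\psi_-(s)). \tag{18}$$

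*Step 2: a weight that decays on $\Gamma$.* Define

$$\Theta(s)=\int_1^\infty\frac s{s+t}\,\frac{dt}{m(t)},\qquad Z(s)=\exp\bigl(\varepsilon s-400\,\varepsilon\,\Theta(s)-\sqrt s\bigr).$$

The integral converges by hypothesis. By dominated convergence, $\Theta'(s)\to0$ as $|s|\to\infty$ in $\mathbb H$.

The real part of $s/(s+t)$ is positive, and it is at least $1/2$ when $t\le|s|$. Thus $\operatorname{Re}\Theta(s)\ge\omega(|s|)/4$ for $|s|\ge2$. It follows that

$$|Z(s)|\le Ce^{-\sqrt{|s|/2}}\ \text{ on }\Gamma,\qquad|Z(s)|\le e^{\varepsilon\sigma-\sqrt{|s|/2}}\ \text{ on }\Omega. \tag{19}$$

*Step 3: the annihilating function.* For $y\ge0$, put

$$h_\pm(y)=\int_\Gamma Z(s)e^{-y\psi_\pm(s)}\,ds,\qquad h=h_+-h_-.$$

By (18) and (19), these functions are smooth on $[0,\infty)$. For $y\ge2\varepsilon$, the integrands are $O(e^{-\sqrt{|s|/2}})$ on all of $\Omega$, so $h_\pm(y)=0$ by Cauchy's theorem. Fubini's theorem and (18) give, for every $k\ge0$,

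$$\int h\,dG^{*k}=\int_\Gamma Z(s)\bigl[\hat G(\psi_+(s))^k-\hat G(\psi_-(s))^k\bigr]ds=0. \tag{20}$$

*Step 4: $h$ is not zero.* Let $\lambda>0$ be large. In the definition of $h_\pm$, replace $\Gamma$ by the boundary $\Gamma'$ of $\Omega\cap\{\sigma\ge4\lambda\}$. The two contours differ in a bounded piece. Since $\operatorname{Re}\psi_\pm\ge2\lambda$ on $\Gamma'$,

$$\int_0^\infty h_\pm(y)e^{\lambda y}\,dy=\int_{\Gamma'}\frac{Z(s)}{\psi_\pm(s)-\lambda}\,ds.$$

Moving back to $\Gamma$ crosses one simple pole, at $s=\psi_\mp(\lambda)=\lambda+o(\lambda)$. The integral over $\Gamma$ is $O(1)$ as $\lambda\to\infty$, because $|\psi_\pm(s)-i\tau|\le C+|\tau|/2$ there. As $\psi_-(\lambda)=\overline{\psi_+(\lambda)}$, we obtain

$$\int_0^\infty h(y)e^{\lambda y}\,dy=4\pi\operatorname{Im}P(\lambda)+O(1),\qquad P(\lambda)=Z(\psi_+(\lambda))\,\psi_+'(\lambda).$$

By (4), $\Phi'(s)/\Phi'(\lambda)\to1$ uniformly for $|s-\lambda|\le20\omega(\lambda)$. Hence $\psi_+'(\lambda)\to1$ and $\psi_+(\lambda)-\lambda=(\pi i+o(1))\omega(\lambda)$. Since $(\ln Z)'\to\varepsilon$,

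$$\ln P(\lambda)=\ln Z(\lambda)+(\varepsilon\pi i+o(1))\,\omega(\lambda),$$

where $\ln Z(\lambda)=(\varepsilon+o(1))\lambda$ is real. So $|P(\lambda)|\to\infty$, and the continuous argument of $P(\lambda)$ also tends to infinity. Therefore $\operatorname{Im}P$ is unbounded, and $h\not\equiv0$.

Replace $h$ by its real or imaginary part, whichever is nonzero. Set $H(x)=h(1-x)$ for $x\le1$, and extend $H$ smoothly so that it vanishes beyond $1+2\varepsilon$. By (20), Lemma 7 applies. ∎

Theorems 3 and 4 together prove Theorem 2.

### D. Completeness of the Convolution Powers

For the linear problem, the growth condition can be dropped.

**Theorem 5.** Let $G\in\mathcal G$ have density $g$. The functions $g^{*k}$, $k\ge1$, span a dense subspace of $L^1(0,1)$ if and only if $\Sigma(G)=\infty$.

*Proof.* If $\Sigma(G)<\infty$, the function $h$ in (20) is a nonzero bounded annihilator.

Let $\Sigma(G)=\infty$, and suppose that a real nonzero $h\in L^\infty(0,1)$ annihilates every $g^{*k}$. Extend $h$ by zero and put $H=h(3-\cdot)*g^{*n}$. By (3), $H$ is $C^2$ when $n$ is large. It vanishes on $[0,2]$, and by Titchmarsh's convolution theorem it does not vanish identically on $[0,3]$. For $k\ge0$,

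$$\int H(3-y)\,G^{*k}(dy)=\int h(y)\,g^{*(n+k)}(y)\,dy=0.$$

Cut $H$ off smoothly to the right of $3$, and apply Lemma 7 to $G(3x)$ and $H(3x)$. This gives an admissible law with the same $a_k$ as $G(3x)$, which agrees with it near zero but not on $[0,1]$. Rescaling preserves $\mathcal G$ and the divergence of $\int^\infty dr/(rm(r))$. So this contradicts Theorem 3. ∎

## V. Numerical Results

The criterion is invariant under scaling, so the verdict does not depend on the packet size or on the mean SNR. Table I applies Theorem 2 and Lemma 2 to common models. All the identifiable entries satisfy (5).

**Table I. Identifiability from the service time.**

| Fading model | $d(x)$ as $x\to0$ | $\int_x dy/(y\,d(y))$ | Identifiable |
|---|---|---|---|
| Rayleigh, Nakagami, Suzuki | positive finite limit | order $\ln(1/x)$ | yes |
| Lognormal | order $\ln(1/x)$ | order $\ln\ln(1/x)$ | yes |
| Inverse gamma, inverse Gaussian | order $1/(x\ln(1/x))$ | bounded | no |

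Table II evaluates $d(x)$ directly from three distribution functions. It shows how slowly the lognormal diversity order grows.

**Table II. The diversity order $d(x)$.**

| Law | $x=10^{-2}$ | $x=10^{-4}$ | $x=10^{-8}$ |
|---|---|---|---|
| Exponential, mean 1 | 1.00 | 1.00 | 1.00 |
| Lognormal, median 1, spread 8 dB | 1.10 | 1.64 | 2.89 |
| Inverse gamma, $G(x)=e^{-1/x}$ | 21.7 | $1.09\times10^3$ | $5.43\times10^6$ |

Both outcomes occur under the growth condition, and very close to the lognormal rate. Let $U((0,t])=\ln t\,(\ln\ln t)^q$ for large $t$. Then $m(r)\sim\ln r\,(\ln\ln r)^q$, and (5) follows from (6). This law is identifiable exactly when $q\le1$.

## VI. Conclusion

For generalized gamma convolutions without drift that satisfy (5), one series built from the service time tail decides whether the fading law is determined below the packet size among admissible laws. The threshold lies just beyond lognormal fading. The stationary queue length, by contrast, does not identify even the Rayleigh channel.

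We have not decided identifiability when the series diverges but (5) fails, except against competitors that agree with the true law near zero. True laws outside $\mathcal G$ are not covered. The results also concern exact distributions, and the accuracy attainable from finitely many packets remains to be studied.
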